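# A signed-coupling proof of gap-free stability for latent treatment-effect laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the finite-class proxy model of Virk, Mazaheri and Wu, the law of the class-average treatment effects is a Lipschitz function, in the one-Wasserstein distance, of five observable moment blocks, even when effects coincide. This is the main theorem of CausalSmith [2026], who prove it by pseudoinverse perturbation and a functional calculus for non-normal matrices. This paper gives a short elementary proof under the same hypotheses. We write down a signed coupling of the two effect laws and bound its cost by subtracting two linear identities. The resulting constant is $2kL/(\pi_0\sigma_0^3)$, where $k$ is the number of classes, $L$ is the envelope, and $\pi_0,\sigma_0$ are the positivity and rank margins. It does not depend on the proxy dimensions. The same device gives a short proof of the companion root-$n$ theorem for the repair and lattice estimators.

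## 1 Introduction

Proxy measurements can reveal how a treatment effect varies across classes that are never observed [Mazaheri et al., 2025, Virk et al., 2026]. If class $u$ has mass $p_u$ and average effect $\tau_u$, this variation is described by the quotient law

$$\nu_P=\sum_{u=1}^k p_u\delta_{\tau_u},$$

in which classes with equal effects share an atom. Theorem 1 of CausalSmith [2026] states that, on a uniformly conditioned model class,

$$W_1(\nu_P,\nu_Q)\le C_{\rm mod}\,d_S(S(P),S(Q)),$$

where $S(P)$ collects the observable moments. It also states that the map $S(P)\mapsto\nu_P$ extends uniquely to the closure of its domain. No gap between effects is assumed.

Our proof compares the two laws directly. Choose linear scores $h_v^\top X$ of the target proxy that sum to one and that, under $Q$, are unbiased for the class indicators $\mathbf 1\{U=v\}$. Evaluating these scores under $P$ gives a matrix

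$$\gamma_{uv}=E_P\big[\mathbf 1\{U=u\}\,h_v^\top X\big].$$

Its row sums are the class masses of $P$, and its column sums are within $O(d_S)$ of those of $Q$. The moment equations show that $|\gamma_{uv}|\,|\tau_u(P)-\tau_v(Q)|=O(d_S)$. Some entries of $\gamma$ may be negative, but such a matrix still bounds $W_1$. We never divide by a difference of effects, so collisions need no separate treatment.

Section 2 discusses earlier work, Section 3 specifies the model, and Section 4 states the results. Section 5 gives an extension to rare classes. The appendices contain two lemmas, a verification note, and the proofs.

## 2 Related work

The model and its moment factorization come from Mazaheri et al. [2025] and Virk et al. [2026]. The latter identify the effects as eigenvalues of an observable operator and recover the class masses when these eigenvalues are separated.

The closest work is CausalSmith [2026], to which both theorems below and both estimators are due. Its proof of the modulus is the only earlier one we know. That proof calls on a proposition and ten lemmas, and it differs from ours as follows.

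| task | CausalSmith [2026] | this paper |
|---|---|---|
| represent the law | diagonalize $M_1^\dagger N_1-M_0^\dagger N_0$ and bound the condition number of an ambient eigenbasis | choose $k$ dual vectors |
| use closeness of moments | perturb Moore–Penrose inverses with moving row spaces | subtract two linear identities |
| handle collisions | aggregate spectral projectors and divided differences | no step needed |
| bound $W_1$ | construct an optimal Kantorovich–Rubinstein potential | integrate a difference of distribution functions |
| constant obtained | larger than $d_x^4L^4/(\pi_0^2\sigma_0^6)$ | $2kL/(\pi_0\sigma_0^3)$ |

Our ingredients have precedents. Inverting a proxy's conditional mean matrix is the matrix adjustment used by Kuroki and Pearl [2014]. Bounding an eigenvalue difference multiplied by an eigenvector overlap is a classical device in perturbation theory [Bauer and Fike, 1960, Davis and Kahan, 1970]. CausalSmith [2026] uses it for spectral projectors, and identity (5) below is a version for matrix pencils. Lemma 2 is an elementary consequence of the distribution-function formula for $W_1$ [Vallender, 1974]; see Bubenik and Elchesen [2020] for signed transportation problems in general. For Hermitian matrices, Djima and Yim [2025] prove a gap-free $W_1$ bound on spectral measures.

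The contribution here is the coupling $\gamma$, together with the observation that its cost can be read from the raw moments without forming an effect operator.

## 3 Setup and assumptions

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $\sigma_j(\cdot)$ for the $j$th largest singular value. The first coordinate vector of $\mathbb R^{d_x}$ is $e_1$. The coordinate vectors of $\mathbb R^k$ are $f_1,\dots,f_k$, and their sum is $\mathbf 1$. The following parameters are fixed throughout:

$$2\le k\le\min\{d_x,d_z\},\qquad L\ge1,\qquad 0<\pi_0\le\frac1{2k},\qquad 0<\sigma_0\le1 .$$

A full-data law $P$ governs a latent class $U\in\{1,\dots,k\}$, a treatment $T\in\{0,1\}$, proxies $X\in\mathbb R^{d_x}$ and $Z\in\mathbb R^{d_z}$, and real outcomes $Y(0),Y(1),Y$. Only $(T,X,Z,Y)$ is observed.

**Definition 1** (Model class). *Let $A_t$ and $B$ be the matrices whose $u$th columns are $E[Z\mid U=u,T=t]$ and $E[X\mid U=u]$. The class $\mathcal M$ consists of the laws satisfying the following conditions for all $u$ and $t$.*

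- ***(Proxy separation.)*** *$Z\perp(X,Y)\mid(T,U)$ and $X\perp(Y,T)\mid U$.*
- ***(Consistency and ignorability.)*** *$Y=Y(T)$ almost surely, and $Y(t)\perp T\mid U$.*
- ***(Anchor.)*** *$X_1=1$ almost surely.*
- ***(Envelopes.)*** *$\|X\|$, $\|ZX^\top\|$ and $\|YZX^\top\|$ are at most $L$ almost surely.*
- ***(Positivity.)*** *$P(U=u,T=t)\ge\pi_0$.*
- ***(Rank margin.)*** *$\sigma_k(A_t)\ge\sigma_0$ and $\sigma_k(B)\ge\sigma_0$.*

These conditions are Assumptions 1–10 of CausalSmith [2026].

**Definition 2** (Quotient law). *Set*

$$p_u=P(U=u),\qquad \mu_{tu}=E[Y(t)\mid U=u],\qquad \tau_u=\mu_{1u}-\mu_{0u},\qquad \nu_P=\sum_up_u\delta_{\tau_u}.$$

*Let $L_\tau=4L\sqrt{d_z}/\sigma_0$, and let $\mathcal P_k$ be the set of probability laws on $[-L_\tau,L_\tau]$ with at most $k$ atoms. Its metric $W_1(\nu,\xi)$ is the least value of $E|a-b|$ over couplings $a\sim\nu$, $b\sim\xi$.*

**Definition 3** (Observable summary). *Let $S(P)=(M_0,M_1,N_0,N_1,m)$, where*

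$$M_t=E[ZX^\top\mid T=t],\qquad N_t=E[YZX^\top\mid T=t],\qquad m=E[X].$$

*The distance between two such five-block arrays is*

$$d_S(s,s')=\sum_{t=0}^1\big(\|M_t-M_t'\|+\|N_t-N_t'\|\big)+\|m-m'\|.$$

*Let $\mathcal K$ be the closure of $\mathscr S=\{S(P):P\in\mathcal M\}$.*

## 4 Main results: stability and estimation

The first result is Theorem 1 of CausalSmith [2026], with an explicit constant.

**Theorem 1** (Gap-free modulus and extension). *Let*

$$C_{\rm mod}=\frac{2kL}{\pi_0\sigma_0^3}.$$

- ***(Modulus.)*** *For all $P,Q\in\mathcal M$,*
$$W_1(\nu_P,\nu_Q)\le C_{\rm mod}\,d_S(S(P),S(Q)).$$
- ***(Extension.)*** *There is a map $\overline F:\mathcal K\to\mathcal P_k$ with $\overline F(S(P))=\nu_P$ for all $P\in\mathcal M$ and*
$$W_1(\overline F(q),\overline F(q'))\le C_{\rm mod}\,d_S(q,q')\qquad(q,q'\in\mathcal K).$$
*In particular, $\overline F$ is continuous and Borel measurable.*
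- ***(Uniqueness.)*** *Every continuous map $\mathcal K\to\mathcal P_k$ that sends each $S(P)$ to $\nu_P$ equals $\overline F$.*

The proof needs only the two lemmas of Appendix A. The rest of this section concerns estimation and plays no part in it.

Given $n$ independent observations, let $n_t$ be the number in arm $t$. The empirical summary $\widehat S_n$ replaces the expectations in Definition 3 by sample averages, with zero matrices for an empty arm. CausalSmith [2026] defines two estimators from it.

**Algorithm 1** (Repair estimator). Let $\Pi$ be a Borel map sending each summary to a $d_S$-nearest point of $\mathcal K$. Return $\widehat\nu_n=\overline F(\Pi(\widehat S_n))$, or $\delta_0$ if $\mathcal K$ is empty.

**Algorithm 2** (Lattice estimator). Put $s_0=\pi_0\sigma_0^2$ and

$$H_n=\lceil\sqrt n\rceil+\lceil\pi_0^{-1}\rceil+2k+\lceil4\sqrt{d_xk}\rceil+\lceil2k/\sigma_0\rceil .$$

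1. Let $\Theta$ be the compact set of tuples $\vartheta=(G,R,w,x)$ such that
   - $G\in[-1,1]^{d_x\times k}$ and $\sigma_k(G)\ge1/2$;
   - $R\in\mathbb R^{k\times k}$ has all singular values in $[\sigma_0/2,\,2\sqrt kL]$;
   - $w\in\mathbb R^k$ is a probability vector with entries at least $\pi_0$;
   - $x\in[-L_\tau,L_\tau]^k$.

   Let $\Theta_n$ be the finite subset with all coordinates in $H_n^{-1}\mathbb Z$, where the grid for $x$ is clipped at $\pm L_\tau$.
2. With $V=G(G^\top G)^{-1/2}$, set
$$D_\vartheta=VR^{-1}\operatorname{diag}(x)RV^\top,\quad m_\vartheta=VR^\top w,\quad b_\vartheta=RV^\top e_1,\quad \lambda_\vartheta=\sum_uw_u\delta_{x_u}.$$
3. For a summary $s$, obtain $\widetilde M_t$ from $M_t$ by setting its singular values below $s_0/2$ to zero. With $\dagger$ denoting the Moore–Penrose inverse, set
$$D(s)=\widetilde M_1^\dagger N_1-\widetilde M_0^\dagger N_0,\qquad J(\vartheta;s)=\|D_\vartheta-D(s)\|+\|m_\vartheta-m\|+\|b_\vartheta-\mathbf 1\|.$$
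4. Return $\widehat\lambda_n=\lambda_{\widehat\vartheta}$, where $\widehat\vartheta$ minimizes $J(\cdot\,;\widehat S_n)$ over $\Theta_n$. Break ties lexicographically in $(V,R,w,x)$.

The second result is Theorem 2 of CausalSmith [2026].

**Theorem 2** (Uniform root-$n$ rate). *Both estimators are well-defined Borel maps into $\mathcal P_k$. There is a constant $C$, depending only on the fixed parameters, such that for all $n\ge1$, $P\in\mathcal M$ and $0<\eta<1/2$,*

$$\Pr\left\{\max\big\{W_1(\widehat\lambda_n,\nu_P),\,W_1(\widehat\nu_n,\nu_P)\big\}>C\sqrt{\frac{\log(C/\eta)}n}\right\}\le\eta .$$

*Also, $\Pr\{n_t=0\}\le(1-k\pi_0)^n$ for each arm $t$.*

## 5 Discussion, extensions, and open questions

The coupling does not match the classes of $P$ one-to-one with those of $Q$. It therefore also handles rare classes and unequal numbers of classes.

**Remark 1** (Overlap suffices). Let $P$ and $Q$ each have at most $k$ classes, all of positive mass. Suppose each satisfies Definition 1 for its own number of classes, with positivity replaced by $P(T=t\mid U=u)\ge\rho>0$. Then

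$$W_1(\nu_P,\nu_Q)\le\frac{2k^2L}{\rho\sigma_0^3}\,d_S(S(P),S(Q)).$$

Indeed, $P(U=u\mid T=t)\ge\rho p_u$, so the lower bound in (2) can be replaced by $\|C_ty\|\ge\rho\sigma_0p_u|y_u|$. Identity (5) then gives (6) with $\gamma_{uv}$ in place of $r_{uv}$ and $\rho$ in place of $\pi_0$. Summing over $u$ costs a factor of at most $k$. Since $\rho/k\le1/4$, step 4 of the proof goes through with $\rho/k$ in place of $\pi_0$.

We have not determined whether the dependence of $C_{\rm mod}$ on $k$, $\pi_0$ and $\sigma_0$ is optimal.

# Appendices

## A Moments and signed couplings

The first lemma rederives the factorization of Virk et al. [2026] and bounds the latent means.

**Lemma 1** (Moment identities). *Let $P\in\mathcal M$ and $C_t=A_t\operatorname{diag}\big(P(U=u\mid T=t)\big)_u$. Then*

$$M_t=C_tB^\top,\qquad N_t=C_t\operatorname{diag}(\mu_{tu})_u\,B^\top,\qquad m=Bp,\qquad B^\top e_1=\mathbf 1,\tag{1}$$

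*and*

$$|\mu_{tu}|\le L/\sigma_0,\qquad\qquad \|C_ty\|\ge\pi_0\sigma_0\|y\|\quad(y\in\mathbb R^k).\tag{2}$$

*Proof.* Condition on the cell $\{U=u,T=t\}$ and write $E_*$ for the conditional expectation. By proxy separation, $Z$, $X$ and $Y$ are mutually independent on this cell, and $E_*X=Bf_u$. By definition, $E_*Z=A_tf_u$. By consistency and ignorability, the law of $Y$ on the cell is the law of $Y(t)$ given $U=u$.

The anchor gives $|Y|\,\|Z\|=\|YZX^\top e_1\|\le L$. By independence,

$$L\ge E_*|Y|\cdot E_*\|Z\|\ge E_*|Y|\cdot\|A_tf_u\|\ge\sigma_0\,E_*|Y|.$$

Thus $Y$ is integrable on the cell, and $\mu_{tu}=E_*Y$ satisfies the first bound in (2). The second bound holds because $\sigma_k(A_t)\ge\sigma_0$ and $P(U=u\mid T=t)\ge\pi_0$.

Independence also gives

$$E_*[ZX^\top]=(A_tf_u)(Bf_u)^\top,\qquad E_*[YZX^\top]=\mu_{tu}(A_tf_u)(Bf_u)^\top.$$

Averaging over $u$ given $T=t$ yields the first two identities in (1). The third is the law of total expectation, and the fourth follows from $X_1=1$. ∎

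The second lemma allows a transport plan to have negative entries and inexact marginals.

**Lemma 2** (Signed couplings). *Let $\nu=\sum_uw_u\delta_{x_u}$ and $\xi=\sum_vw_v'\delta_{x_v'}$ be finitely supported probability laws, with all $x_u$ and $x_v'$ in an interval of length $\ell$. For every real matrix $(\gamma_{uv})$,*

$$W_1(\nu,\xi)\le\sum_{u,v}|\gamma_{uv}|\,|x_u-x_v'|+\ell\sum_u\Big|w_u-\sum_v\gamma_{uv}\Big|+\ell\sum_v\Big|w_v'-\sum_u\gamma_{uv}\Big|.$$

*Proof.* Let $I_a$ be the indicator function of $[a,\infty)$, so that $\int|I_a-I_b|=|a-b|$. The two distribution functions are $F_\nu=\sum_uw_uI_{x_u}$ and $F_\xi=\sum_vw'_vI_{x'_v}$. For $\omega$ uniform on $(0,1)$, the quantiles $a=F_\nu^{-1}(\omega)$ and $b=F_\xi^{-1}(\omega)$ form a coupling. Since $a\le z$ exactly when $\omega\le F_\nu(z)$, and likewise for $b$,

$$W_1(\nu,\xi)\le E\int|I_a-I_b|=\int|F_\nu-F_\xi|.$$

The last integrand vanishes outside the given interval, and

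$$F_\nu-F_\xi=\sum_{u,v}\gamma_{uv}\big(I_{x_u}-I_{x_v'}\big)+\sum_u\Big(w_u-\sum_v\gamma_{uv}\Big)I_{x_u}-\sum_v\Big(w_v'-\sum_u\gamma_{uv}\Big)I_{x_v'}.$$

Take absolute values and integrate over the interval. ∎

## B Verification note

The proofs in this paper have not been machine-checked. They use no result of CausalSmith [2026].

That paper gives $\mathcal P_k$ the quotient topology from weight and location coordinates. This is the $W_1$ topology: step 5 below shows that the coordinate map is a continuous surjection from a compact space onto a metric space, so it is a quotient map.

Four classical results are used for Theorem 2 only.

- **(Concentration.)** An average of $n$ i.i.d. variables bounded in absolute value by $L$ differs from its mean by more than $y$ with probability at most $2e^{-ny^2/(2L^2)}$ [Hoeffding, 1963].
- **(Selection.)** A nonempty compact subset of a finite-dimensional normed space admits a Borel nearest-point map [Brown and Purves, 1973].
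- **(Weyl.)** For matrices of the same size, $|\sigma_j(M)-\sigma_j(M')|\le\|M-M'\|$ [Stewart and Sun, 1990].
- **(Wedin.)** For matrices of the same size, $\|M^\dagger-M'^\dagger\|\le3\max\{\|M^\dagger\|,\|M'^\dagger\|\}^2\|M-M'\|$ [Wedin, 1973].

## C Proofs of the main results

*Proof of Theorem 1.* Fix $P,Q\in\mathcal M$. Unprimed quantities belong to $P$ and primed quantities to $Q$.

**1. Dual vectors.** There are $h_1,\dots,h_k\in\mathbb R^{d_x}$ with

$$B'^\top h_v=f_v,\qquad \sum_vh_v=e_1,\qquad \sum_v\|h_v\|\le\frac{2k}{\sigma_0}.\tag{3}$$

For $v<k$, take $h_v=B'(B'^\top B')^{-1}f_v$, so that $\|h_v\|^2=f_v^\top(B'^\top B')^{-1}f_v\le\sigma_0^{-2}$. Then take $h_k=e_1-\sum_{v<k}h_v$. It satisfies $B'^\top h_k=f_k$ because $B'^\top e_1=\mathbf 1$. The norms sum to at most $1+2(k-1)/\sigma_0\le2k/\sigma_0$.

**2. The coupling.** Put $r_{uv}=(B^\top h_v)_u$ and $\gamma_{uv}=p_ur_{uv}$. By (1) and (3),

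$$\sum_v\gamma_{uv}=p_u(B^\top e_1)_u=p_u,\qquad \sum_u\gamma_{uv}=m^\top h_v=p_v'+(m-m')^\top h_v,\tag{4}$$

where the last equality uses $m'^\top h_v=p'^\top f_v=p_v'$.

**3. Its cost.** By (1),

$$(N_t-\mu'_{tv}M_t)h_v=C_t\big((\mu_{tu}-\mu'_{tv})\,r_{uv}\big)_{u=1}^k .$$

The corresponding expression for $Q$ vanishes:

$$(N'_t-\mu'_{tv}M'_t)h_v=C_t'\operatorname{diag}(\mu'_{tu}-\mu'_{tv})_u\,f_v=0 .$$

Subtracting gives

$$C_t\big((\mu_{tu}-\mu'_{tv})\,r_{uv}\big)_{u=1}^k=\big\{(N_t-N_t')-\mu'_{tv}(M_t-M_t')\big\}h_v.\tag{5}$$

Take norms, and use (2) together with $L/\sigma_0\ge1$:

$$\pi_0\sigma_0\,|\mu_{tu}-\mu'_{tv}|\,|r_{uv}|\le\frac L{\sigma_0}\big(\|N_t-N_t'\|+\|M_t-M_t'\|\big)\|h_v\|.$$

The number $r_{uv}$ does not depend on $t$, so adding the bounds for the two arms gives

$$|\tau_u-\tau_v'|\,|r_{uv}|\le\frac{L\,\|h_v\|}{\pi_0\sigma_0^2}\sum_{t=0}^1\big(\|N_t-N_t'\|+\|M_t-M_t'\|\big).\tag{6}$$

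**4. The modulus.** By (2), all effects lie in $[-2L/\sigma_0,2L/\sigma_0]\subseteq[-L_\tau,L_\tau]$. The smaller interval has length $4L/\sigma_0\le L/(\pi_0\sigma_0^2)$, because $\pi_0\sigma_0\le1/4$. Apply Lemma 2 to $\gamma$, using (4), (6) and $\sum_up_u=1$:

$$W_1(\nu_P,\nu_Q)\le\frac L{\pi_0\sigma_0^2}\,d_S(S(P),S(Q))\sum_v\|h_v\|\le\frac{2kL}{\pi_0\sigma_0^3}\,d_S(S(P),S(Q)).$$

**5. The extension.** By step 4, $S(P)\mapsto\nu_P$ is a well-defined $C_{\rm mod}$-Lipschitz map from $\mathscr S$ to $\mathcal P_k$. Lemma 2 with $\gamma=\operatorname{diag}(w)$ shows that $(w,x)\mapsto\sum_uw_u\delta_{x_u}$ is continuous on the product of the probability simplex and $[-L_\tau,L_\tau]^k$. Its image $\mathcal P_k$ is therefore compact, hence complete.

For $q\in\mathcal K$, choose $P_j\in\mathcal M$ with $S(P_j)\to q$, and set $\overline F(q)=\lim_j\nu_{P_j}$. By step 4 this sequence is Cauchy, its limit does not depend on the choice, and the Lipschitz bound passes to the limit. Constant sequences give $\overline F(S(P))=\nu_P$. Uniqueness holds because continuous maps that agree on the dense set $\mathscr S$ agree on $\mathcal K$. ∎

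*Proof of Theorem 2.* Fix $P\in\mathcal M$ and put $\varepsilon=d_S(\widehat S_n,S(P))$. The symbol $\lesssim$ hides constants that depend only on the fixed parameters.

**1. Concentration.** Let $\theta=P(T=t)\ge k\pi_0$ and $\widehat\theta=n_t/n$. Then $\Pr\{n_t=0\}=(1-\theta)^n\le(1-k\pi_0)^n$.

Let $a$ be an entry of $M_t$ or $N_t$, and let $\widehat a$ be its empirical version. Almost surely $|\widehat a|\le L$. Even when the arm is empty, $\widehat\theta\widehat a$ is an average of $n$ i.i.d. variables bounded by $L$, with mean $\theta a$. The identity

$$\theta(\widehat a-a)=(\widehat\theta\widehat a-\theta a)+(\theta-\widehat\theta)\widehat a$$

shows that $\varepsilon$ is at most a constant times the largest deviation among $4d_xd_z+d_x+2$ such averages, counting those for $m$ and the arm frequencies. Hoeffding's inequality and a union bound give, with probability at least $1-\eta$,

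$$\varepsilon\lesssim\sqrt{\log(e/\eta)/n}.\tag{7}$$

**2. Repair.** Every block of a model summary has norm at most $L$. Hence $\mathcal K$ is compact, $\Pi$ exists, and $\widehat\nu_n$ is Borel. Since $S(P)\in\mathcal K$, the triangle inequality gives $d_S(\Pi(\widehat S_n),S(P))\le2\varepsilon$. Theorem 1 then gives $W_1(\widehat\nu_n,\nu_P)\le2C_{\rm mod}\varepsilon$.

**3. A zero of the population criterion.** Write $J_P=J(\cdot\,;S(P))$ and $D_P=D(S(P))$. Factor $B=V_PR_P^\top$ with $V_P^\top V_P=I_k$. The singular values of $R_P$ are those of $B$, so they lie in $[\sigma_0,\sqrt kL]$. Also $p_u\ge2\pi_0$. Thus $\vartheta_P=(V_P,R_P,p,\tau)$ belongs to $\Theta$.

By Lemma 1, $M_t=C_tR_PV_P^\top$ has rank $k$ and $\sigma_k(M_t)\ge s_0$, so thresholding leaves it unchanged. Its pseudoinverse is $V_PR_P^{-1}C_t^\dagger$. Therefore (1) gives

$$D_P=V_PR_P^{-1}\operatorname{diag}(\tau)B^\top=D_{\vartheta_P},\qquad J_P(\vartheta_P)=0 .$$

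**4. The criterion controls $W_1$.** Let $g_1,\dots,g_k$ be the columns of $V_PR_P^{-1}$, and put $g_0=e_1-\sum_{v\ge1}g_v$ and $\tau_0=p_0=0$. Then $B^\top g_v=f_v$ for $v\ge1$, and $B^\top g_0=0$. Hence, for $0\le v\le k$,

$$D_Pg_v=\tau_vg_v,\qquad m^\top g_v=p_v,\qquad\|g_v\|\lesssim1 .$$

For $\vartheta\in\Theta$, set $\gamma_{uv}=w_u(RV^\top g_v)_u$. Since $RV^\top D_\vartheta=\operatorname{diag}(x)RV^\top$,

$$(x_u-\tau_v)\gamma_{uv}=w_u\big(RV^\top(D_\vartheta-D_P)g_v\big)_u .$$

The errors in the marginals are

$$\sum_v\gamma_{uv}-w_u=w_u(b_\vartheta-\mathbf 1)_u,\qquad\sum_u\gamma_{uv}-p_v=(m_\vartheta-m)^\top g_v .$$

As $\|R\|\le2\sqrt kL$, Lemma 2 yields $W_1(\lambda_\vartheta,\nu_P)\lesssim J_P(\vartheta)$.

**5. Rounding.** Round the entries of $V_P$, $R_P$ and $\tau$ toward zero on the grid $H_n^{-1}\mathbb Z$. Round the partial sums of $p$ down to this grid and take successive differences. Call the result $\vartheta^\circ$.

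Each coordinate moves by at most $1/H_n\le\pi_0$. In operator norm, the two matrices move by at most $\sqrt{d_xk}/H_n\le1/4$ and $k/H_n\le\sigma_0/2$. By Weyl's inequality, the segment from $\vartheta_P$ to $\vartheta^\circ$ lies in $\Theta$, and so $\vartheta^\circ\in\Theta_n$.

The map $\vartheta\mapsto(D_\vartheta,m_\vartheta,b_\vartheta)$ is smooth wherever $G$ and $R$ have rank $k$. Its derivative is therefore bounded on the fixed compact set $\Theta$. It follows that $J_P(\vartheta^\circ)\lesssim1/H_n\le n^{-1/2}$.

**6. The empirical criterion.** Suppose $\varepsilon<s_0/2$. By Weyl's inequality, each empirical block $\widehat M_t$ has $k$ singular values above $s_0/2$, and any others are at most $\varepsilon$. Its truncation is thus within $2\varepsilon$ of $M_t$ and has a pseudoinverse of norm at most $2/s_0$. Wedin's inequality and $\|N_t\|\le L$ give $\|D(\widehat S_n)-D_P\|\lesssim\varepsilon$.

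Consequently $|J(\vartheta;\widehat S_n)-J_P(\vartheta)|\lesssim\varepsilon$ uniformly on $\Theta$. Steps 4 and 5 and the minimality of $\widehat\vartheta$ now give

$$W_1(\widehat\lambda_n,\nu_P)\lesssim J_P(\widehat\vartheta)\lesssim J_P(\vartheta^\circ)+\varepsilon\lesssim n^{-1/2}+\varepsilon .$$

If $\varepsilon\ge s_0/2$, the same bound holds because $W_1\le2L_\tau$. Together with step 2 and (7), this proves the tail bound for large enough $C$.

**7. Existence and measurability.** The rounding in step 5 also applies to the tuple $(G,I_k,\mathbf 1/k,0)$, where $G$ consists of the first $k$ columns of $I_{d_x}$. So $\Theta_n$ is nonempty even if $\mathcal M$ is empty.

The thresholded pseudoinverse of $M$ equals $\phi(M^\top M)M^\top$, where $\phi(z)=1/z$ for $z\ge s_0^2/4$ and $\phi(z)=0$ otherwise. This is Borel in $M$ because $\phi$ is a pointwise limit of continuous functions. Thus $\widehat\vartheta$ is the first minimizer among finitely many Borel scores, and $\widehat\lambda_n$ is Borel. ∎
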